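# Optimal stopping via pathwise dual optimisation: sharp rates for the empirical maximum and its relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny, Hildebrand and Schoenmakers approximate a surely optimal dual martingale by minimising, over the span of $K$ basis martingales, the largest of $N$ simulated pathwise maxima. Their error bound has order $N^{1/p}\sigma$, where $\sigma$ is the $L^p$ truncation error, and thus deteriorates as paths are added. We remove the factor $N^{1/p}$. Under a weaker condition on the basis, a linear program that averages the largest pathwise maxima attains the order $\sigma$ as soon as $N$ exceeds a multiple of $K$. Its accuracy and its sample size are minimax optimal. A second convex program has no tuning parameter and needs only a nonsingular covariance matrix. For the empirical maximum itself we show that the factor $N^{1/p}$ is unavoidable in general, but not for regular Gaussian bases. There the exact worst-case rate for $p\ge2$ and subexponential $N$ is $(N/K)^{1/p}(\log(N/K))^{1/p-1/2}\sigma$.

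Keywords: optimal stopping, surely optimal martingale, linear programming, minimax rate

AMS Subject Classification: 60G40, 65C05, 90C15.

## 1 Introduction

Let $Z_0,\dots,Z_T$ be a square integrable reward process, adapted to a filtration $(\mathcal F_t)$ with trivial $\mathcal F_0$. By the duality of Rogers [17] and Haugh and Kogan [11], the value of the stopping problem satisfies

$$Y^*=\sup_\tau \mathbb E Z_\tau=\inf_M \mathbb E\max_{0\le t\le T}(Z_t-M_t), \tag{1}$$

where $M$ runs over the martingales with $M_0=0$. Following [18], a martingale $M^*$ is called *surely optimal* if $\max_t(Z_t-M_t^*)=Y^*$ almost surely. The Doob martingale of the Snell envelope is an example. A good approximation of $M^*$ gives an upper estimate of $Y^*$ with small bias and small variance.

Fix a vector $\mathbf M=(M^1,\dots,M^K)$ of square integrable martingales starting at zero, and put

$$\mathcal Z(\alpha)=\max_{0\le t\le T}\big(Z_t-\langle\alpha,\mathbf M_t\rangle\big),\qquad \alpha\in\mathbb R^K .$$

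A simulation yields independent copies $\mathcal Z^{(1)},\dots,\mathcal Z^{(N)}$. Desai, Farias and Moallemi [9] minimise their mean, which may produce a martingale with large variance. Belomestny, Hildebrand and Schoenmakers [5] proposed instead

$$\alpha^{K,N}\in\arg\min_\alpha\max_{n\le N}\mathcal Z^{(n)}(\alpha). \tag{2}$$

Their main result, Theorem 3.1 of [5], assumes that the expansion of a surely optimal martingale, cut after $K$ terms, satisfies

$$M^*=\langle\alpha^*,\mathbf M\rangle+R,\qquad \mathbb E|R_T|^p\le\eta K^{-\rho}, \tag{3}$$

for some $p>1$. Let $t_*$ be a time at which $Z-M^*$ is maximal, let $X=\mathbf M_{t_*}$, and let $X_n$ be the value of $X$ on the $n$th path. The theorem states that

$$\mathbb P\big(\{\|\alpha^{K,N}-\alpha^*\|\ge\varepsilon\}\cap\mathcal E_c\big)\le A_p\,\frac{N\eta K^{-\rho}}{(c\varepsilon)^p}, \tag{4}$$

where $\mathcal E_c$ is the event that $\max_n\langle z,X_n\rangle\ge c\|z\|$ for all $z\in\mathbb R^K$.

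This event requires $N>K$. For fixed $c$, therefore, (4) gives convergence only if $\rho>1$ and $N=o(K^\rho)$. Its rate is never better than $K^{(1-\rho)/p}$, although the truncation error has order $K^{-\rho/p}$. The later results of Hayakawa, Lyons and Oberhauser [12] on random convex hulls sharpen the estimate of $\mathbb P(\mathcal E_c)$ in [5], but no such estimate can remove this loss.

We obtain the rate $K^{-\rho/p}$ for every $\rho>0$, with no upper restriction on $N$. Suppose that every half-space at distance $c$ from the origin contains $X$ with probability at least $q$. If the maximum in (2) is replaced by the mean of the $k$ largest values, then the factor $N$ in (4) becomes $N/k^p$, and $k$ may be taken of order $Nq$. The error is then of order $q^{-1/p}K^{-\rho/p}/c$ for all $N\ge24K/q$, and no method can do better in general. We also determine the behaviour of (2) itself. The bound (4) is sharp for general bases, while for regular Gaussian bases and $p\ge2$ it improves by a factor $K$, up to logarithms that we identify exactly.

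Several other routes to martingales with small variance are known. Belomestny [3] penalises the empirical standard deviation. His Theorem 2.2 does not deteriorate with $N$, but it concerns a bounded parameter set and a possibly nonconvex objective. It also measures approximation in a metric that dominates the quadratic variation almost surely, such as the supremum norm of the integrands. The methods of [4] and [6] randomise the initial state or the pathwise maxima, and [1] uses backward least squares.

The closest result outside optimal stopping is the anchored regression of Bahmani and Romberg [2], which uses a one-sided loss and the same type of half-space condition. In our notation their error is proportional to $1/(cq)$, with order $K/(cq)^2$ observations in the isotropic case, and their program needs an estimate of the noise level. The regression analogue of (2) was analysed for uniform noise in [20].

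Section 2 introduces the objectives, and Section 3 contains the results. In Section 4 we prove convergence at the optimal rate in the numerical example of [5], where (4) gives no convergence. The longer proofs are in the Appendix.

## 2 Penalties between the mean and the maximum

We first describe the objectives and then reduce their analysis to two deterministic inequalities. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. For $x\in\mathbb R^N$, let $\bar x$ be the mean of the coordinates, let $x_{[1]}\ge\dots\ge x_{[N]}$ be their ordered values, and put $|x|_r=(N^{-1}\sum_n|x_n|^r)^{1/r}$. The letter $C$ denotes absolute constants.

For $r\ge1$ and $\lambda>1$ define

$$g_{r,\lambda}(x)=\min_{y\in\mathbb R}\big\{y+\lambda\,|(x-y\mathbf 1)_+|_r\big\}. \tag{5}$$

These are the risk measures of Rockafellar and Uryasev [16] for $r=1$ and of Krokhmal [13] in general. Each $g=g_{r,\lambda}$ is monotone, subadditive and positively homogeneous, and satisfies $g(x+y\mathbf 1)=g(x)+y$. In particular $g(x)=\bar x+g(x-\bar x\mathbf 1)$, so $g$ is one of the penalised means admitted in [5, Section 2]. For $\lambda\ge N^{1/r}$ it is the maximum, and for integers $k<N$

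$$g_{1,N/k}(x)=\frac1k\sum_{i=1}^kx_{[i]} .$$

We study

$$\hat\alpha\in\arg\min_\alpha\ g_{r,\lambda}\big(\mathcal Z^{(1)}(\alpha),\dots,\mathcal Z^{(N)}(\alpha)\big), \tag{6}$$

or equivalently

$$\min_{\alpha,y,u}\ y+\lambda|u|_r\quad:\quad u_n\ge0,\quad y+u_n\ge Z_t^{(n)}-\langle\alpha,\mathbf M_t^{(n)}\rangle\quad\text{for all }n,t. \tag{7}$$

For $r=1$ this is the linear program for (2) with $N$ slack variables added. For $r=2$ it is a conic quadratic program. A minimiser exists, because the feasible pairs $(y,u)$ form a polyhedron on which the objective is at least $Z_0+(\lambda-1)|u|_r$ and hence has compact sublevel sets. All results below hold for any measurable choice of minimiser.

In place of (3) we use a weaker assumption. Let $t_*$ be a random time and $X=\mathbf M_{t_*}$. Suppose that $\alpha^*\in\mathbb R^K$, a random variable $\xi\ge0$ and an exponent $p\in[1,\infty)$ satisfy

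$$\mathcal Z(\alpha^*)\le Y^*+\xi,\qquad Z_{t_*}-\langle\alpha^*,X\rangle\ge Y^*-\xi,\qquad \sigma:=\|\xi\|_p<\infty. \tag{8}$$

Under (3) this holds with $\xi=\max_t|R_t|$, and Doob's inequality gives

$$\sigma\le\tfrac p{p-1}\,(\eta K^{-\rho})^{1/p}.$$

Any optimal stopping time $\tau^*$ may then serve as $t_*$, since $Z_{\tau^*}-M^*_{\tau^*}$ is at most $Y^*$ and has mean $Y^*$. The copies $X_n$ and $\xi_n$ enter only the analysis. We put $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$.

**Lemma 2.1** *With $g=g_{r,\lambda}$, every solution of (6) satisfies*
$$g\big((\langle\alpha^*-\hat\alpha,X_n\rangle)_{n\le N}\big)\le2g(\boldsymbol\xi).$$

*Proof.* Evaluating the pathwise maximum at $t_*$ gives, for every $\alpha$,

$$\langle\alpha^*-\alpha,X_n\rangle\le\mathcal Z^{(n)}(\alpha)-Y^*+\xi_n. \tag{9}$$

Take $\alpha=\hat\alpha$ and apply $g$. The claim follows because the optimal value in (6) is at most the value at $\alpha^*$, which is at most $Y^*+g(\boldsymbol\xi)$. ∎

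**Lemma 2.2** *For all $x\in\mathbb R^N$ we have $g_{r,2}(x)\ge|x_+|_r-|\bar x|$.*

*Proof.* If $y\ge0$, then $y+|(x-y\mathbf 1)_+|_r\ge|x_+|_r$. If $y<0$, add the inequalities $y+|(x-y\mathbf 1)_+|_r\ge\bar x$ and $|(x-y\mathbf 1)_+|_r\ge|x_+|_r$. ∎

## 3 Convergence analysis of the penalised problems

We begin with the bounds that do not deteriorate with $N$, then show that they are optimal, and finally return to the maximum. Assumption (8) is in force unless stated otherwise. The half-space condition of the introduction reads

$$\mathbb P(\langle z,X\rangle\ge c)\ge q\qquad\text{for all }\|z\|=1, \tag{10}$$

with $c,q>0$. It is weaker than the hypothesis under which $\mathbb P(\mathcal E_c)$ is estimated in [5]; see Section 3.1.

**Theorem 3.1** *(a) Assume (10). Let $N\ge24K/q$, let $k$ be an integer with $1\le k\le Nq/12$, and let $\hat\alpha$ solve (6) with $r=1$ and $\lambda=N/k$. Then*

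$$\mathbb P(\|\hat\alpha-\alpha^*\|>\varepsilon)\le A_p\,\frac N{k^p}\Big(\frac{\sigma}{c\varepsilon}\Big)^p+e^{-Nq/7}\qquad\text{for all }\ \varepsilon> A_p\Big(\frac Nk\Big)^{1/p}\frac\sigma c, \tag{11}$$

*where $A_p$ depends only on $p$.*

*(b) Let $t_*$ be a stopping time and $r=\min(p,2)$. Suppose that $B,\kappa>0$ satisfy*

$$\mathbb E\|X\|^2\le B^2,\qquad \mathbb E\big[\langle z,X\rangle_+^r1_{\{\|X\|\le B\}}\big]\ge\kappa^r\quad\text{for all }\|z\|=1. \tag{12}$$

*Put $h=B/\kappa$, let $N\ge Ch^2\log^2(2h)$, and let $\hat\alpha$ solve (6) with $\lambda=2$. Then for all $\varepsilon>0$*

$$\mathbb P(\|\hat\alpha-\alpha^*\|>\varepsilon)\le\Big(\frac{C\sigma}{\kappa\varepsilon}\Big)^p+\frac{Ch^2}N. \tag{13}$$

The proof is in Appendices A and B.

**Remark 3.2** For $k=1$, inequality (11) has the form (4). For $k=\lfloor Nq/12\rfloor$ we have $N/k\le24/q$, and hence

$$\|\hat\alpha-\alpha^*\|=O_{\mathbb P}\big(q^{-1/p}\sigma/c\big)\qquad\text{uniformly in }N\ge24K/q .$$

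Under (3), with $c$ and $q$ bounded below, this is the rate $K^{-\rho/p}$. The choice of $k$ needs only a lower bound for $q$. The program in (b) needs no knowledge of $B$, $\kappa$ or $\sigma$.

For the lower bounds it is enough to consider one period. Let $\mathcal P(c,q,\sigma)$ be the class of problems with $T=1$, $X=\mathbf M_1$ and

$$Z_0=-1,\qquad Z_1=\langle\alpha^*,X\rangle+R,$$

where $R$ and the coordinates of $X$ are centred and pairwise orthogonal, $\|R\|_p\le\sigma$, and (10) holds. Here $Y^*=0$, $t_*=1$ and $M_1^*=Z_1$. The vector $\alpha^*$ gives the orthogonal projection of $M^*$ on the basis, and (8) holds with $\xi=|R|$.

**Theorem 3.3** *Let $p\ge1$, $\sigma>0$, $K\ge1$ and $N\ge2$.*

*(a) There is a problem in $\mathcal P(\frac12,\frac3{64},\sigma)$ for which the solution of (2) satisfies*
$$\mathbb P\big(\|\alpha^{K,N}-\alpha^*\|\ge\tfrac12N^{1/p}\sigma\big)\ge\frac1{2e}.$$

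*(b) Let $c>0$ and $0<q\le1/22$. For every estimator $\tilde\alpha$ based on $N$ independent copies of $(Z,\mathbf M)$ and every $\varepsilon>0$,*

$$\sup_{\mathcal P(c,q,\sigma)}\mathbb P\Big(\|\tilde\alpha-\alpha^*\|\ge\frac{q^{-1/p}\sigma}{23c}\Big)\ge\frac14,$$

$$\sup_{\mathcal P(c,q,0)}\mathbb P(\|\tilde\alpha-\alpha^*\|>\varepsilon)\ge\max\Big\{1-\frac{11Nq}K,\ e^{-22Nq}\Big\}.$$

The proof is in Appendix C. By (b), the accuracy $q^{-1/p}\sigma/c$, the sample size $K/q$ and the exponent $Nq$ in Theorem 3.1(a) are all optimal up to constants. By (a), the maximum does not achieve this accuracy, so the change of objective is necessary.

The example behind (a) contains one path on which almost all basis martingales vanish. If all paths stay far from the origin, the program (2) can absorb many large residuals at little cost, and (4) improves.

**Theorem 3.4** *Suppose that*

$$\mathbb E\exp\langle z,\mathbf M_T\rangle\le\exp(L^2\|z\|^2/2)\qquad\text{for all }z\in\mathbb R^K. \tag{14}$$

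*Let $D$ be the distance from the origin to the convex hull of $\mathbf M_1,\dots,\mathbf M_T$. Fix $d>0$, put $\nu=(d/(100L))^2$, and let $s\in\{1,\dots,N\}$ satisfy $s\log(eN/s)\le\nu$. Then for all $c,\varepsilon>0$*

$$\mathbb P\big(\{\|\alpha^{K,N}-\alpha^*\|>\varepsilon\}\cap\mathcal E_c\big)\le\frac N{s^{\min(1,p/2)}}\Big(\frac{6\sigma}{c\varepsilon}\Big)^p+N\,\mathbb P(D<d)+e^{-\nu}.$$

The horizon $T$ enters only through $L$ and $D$, and $\xi$ may depend on the basis in any way. For Gaussian bases the theorem leads to the exact rate

$$\psi=\begin{cases}(N/K)^{1/p}\big(\log(N/K)\big)^{1/p-1/2},&p\ge2,\\ N^{1/p}K^{-1/2},&1\le p\le2.\end{cases}$$

**Theorem 3.5** *Let $t_*\ge1$. Suppose that, given $\mathcal F_{t-1}$, the increment $\mathbf M_t-\mathbf M_{t-1}$ is Gaussian with covariance matrix $\Gamma_t$, where $\Gamma_1\succeq\gamma^2I$ with $\gamma>0$ and $\sum_t\Gamma_t\preceq L^2I$ almost surely. There is $C_0=C_0(\gamma,L)$ such that for $C_0K\le N\le e^{K/C_0}$ and all $u>0$*

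$$\mathbb P\big(\|\alpha^{K,N}-\alpha^*\|>C_0u\,\psi\sigma\big)\le u^{-p}+e^{-K/C_0}.$$

*Conversely, let $\gamma=L=1$. For all such $K,N$ and every $\sigma>0$ there is a one-period problem with standard Gaussian $X$ for which $\|\alpha^{K,N}-\alpha^*\|\ge\psi\sigma/C_0$ with probability at least $1/5$.*

These two theorems are proved in Appendices D and E. In particular, for $p\ge2$ and $N$ proportional to $K$, the unmodified program (2) already has the rate $K^{-\rho/p}$ for these bases.

Finally we turn to the quality of the dual upper estimate. Put $\Delta(\alpha)=\|\mathcal Z(\alpha)-Y^*\|_2$. Then $\Delta(\alpha)^2$ is the squared bias plus the variance on a fresh path. The next result compares $\hat\alpha$ with the best element of the span and assumes neither (3) nor (8).

**Proposition 3.6** *Let $\tau^*$ be an optimal stopping time, let $X=\mathbf M_{\tau^*}$ satisfy (10), and let $\operatorname{Cov}\mathbf M_T\preceq L^2I$. Let $N\ge24K/q$ and $k=\lfloor Nq/24\rfloor$, and let $\hat\alpha$ solve (6) with $r=1$ and $\lambda=N/k$. With probability at least $1-N^{-1}-2e^{-Nq/48}$,*

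$$\Delta(\hat\alpha)\le\Big(1+\frac{CL}{cq}\Big)\min_\alpha\Delta(\alpha).$$

*Proof.* By Doob's inequality $\Delta$ is $2L$-Lipschitz, and by (10) we have $\Delta(\alpha)\ge cq\|\alpha\|-\mathbb E|Z_{\tau^*}-Y^*|$. So the minimum $\Delta_0$ is attained at some $\alpha^\circ$. The variable $W=Z_{\tau^*}-\langle\alpha^\circ,X\rangle-Y^*$ is centred and at most $\mathcal Z(\alpha^\circ)-Y^*$. Hence $\mathbb EW_-=\mathbb EW_+\le\Delta_0$.

The probability that at least $k$ of its copies satisfy $W_n<-e^2N\Delta_0/k$ is at most $\binom Nk(k/(e^2N))^k\le e^{-k}$. Outside this event, and on the event of Lemma A.1 with $2k$ in place of $k$, at least $k$ indices satisfy

$$\mathcal Z^{(n)}(\hat\alpha)\ge Y^*+W_n+\langle\alpha^\circ-\hat\alpha,X_n\rangle\ge Y^*-e^2N\Delta_0/k+\tfrac c2\|\hat\alpha-\alpha^\circ\|.$$

The objective at $\alpha^\circ$ is at most $Y^*+k^{-1}\sum_n(\mathcal Z^{(n)}(\alpha^\circ)-Y^*)_+$. By Chebyshev's inequality this is at most $Y^*+2N\Delta_0/k$, except with probability $1/N$. Since $k\ge Nq/48$, comparison of the two objective values gives $\|\hat\alpha-\alpha^\circ\|\le C\Delta_0/(cq)$. The Lipschitz property finishes the proof. ∎

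### 3.1 Discussion of conditions

Assume $Z_0<Y^*$, so that under (3) we have $t_*\ge1$. The hypothesis of [5, Theorem 3.2] implies $\mathbb P(\min_{t\ge1}\langle z,\mathbf M_t\rangle\ge c)\ge\pi_0$ for all unit $z$, and hence (10) with $q=\pi_0$. The second parameter $\pi_1$ of that theorem is not needed. Moreover, $\mathbb P(\mathcal E_c)\le N\,\mathbb P(\langle z,X\rangle\ge c)$ for every unit $z$. Thus (10) holds for some $q>0$ whenever (4) has any content.

For the bases treated in [5, Section 3.1], the vector $\mathbf M_1$ is Gaussian. Suppose only that $\operatorname{Cov}\mathbf M_1\succeq\gamma^2I$ and $\operatorname{Cov}\mathbf M_T\preceq L^2I$, and take $t_*=\tau^*$. For unit $z$, optional sampling gives $\mathbb E\langle z,X\rangle_+\ge\gamma/\sqrt{2\pi}$ and $\mathbb E\langle z,X\rangle^2\le L^2$. By the Paley–Zygmund inequality, (10) holds with

$$c=\frac\gamma{\sqrt{8\pi}},\qquad q=\frac{\gamma^2}{8\pi L^2}.$$

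If all increments have covariance comparable to $I$, then order $TK$ paths suffice. By comparison, the value of $\pi_0$ obtained in [5] is at most $4^{1-T}$. Theorem 3.5 applies to these bases under an almost sure bound on $\sum_t\Gamma_t$. That bound is not assumed in [5], where the condition numbers of all the $\Gamma_t$ are assumed bounded instead.

Next let $t_*$ be a stopping time, so that $\mathbb EX=0$. Then $\kappa_r=\min_{\|z\|=1}\|\langle z,X\rangle_+\|_r$ is positive exactly when $\operatorname{Cov}X$ is nonsingular, which is necessary for $\mathbb P(\mathcal E_c)>0$. Condition (12) holds with any $\kappa<\kappa_r$ once $B$ is large.

This matters for localised basis functions, where $q$ is small but $\kappa_2$ need not be. Suppose that the increments of $\mathbf M$ are conditionally symmetric, as they are for arbitrary predictable multiples of Brownian increments. Put $W_t=\langle z,\mathbf M_{t\wedge t_*}\rangle$ and $U=|W_{t+1}-W_t|$. Symmetry gives $\|(W_t+U)_+\|_2\le\sqrt2\,\|(W_{t+1})_+\|_2$, and clearly $U\le|W_t|+(W_t+U)_+$. Therefore

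$$\|W_{t+1}\|_2\le2\|W_t\|_2+\sqrt2\,\|(W_T)_+\|_2 .$$

So $\operatorname{Cov}X\succeq\gamma^2I$ implies $\kappa_2\ge2^{-T-1/2}\gamma$, whatever the basis functions are. If also $\mathbb E\exp(\|X\|^2/(bK))\le2$, then (12) holds for $r=2$ with $\kappa=\kappa_2/2$ and $B^2=O(K\log K)$. For $p\ge2$, Theorem 3.1(b) then gives an error $O_{\mathbb P}(\sigma)$ from $O(K\log^3K)$ paths, with constants depending on $T$, $\gamma$ and $b$.

## 4 The trigonometric example

We revisit the problem from [18] that is simulated in [5, Section 4]. Let $U$ be uniform on $[0,2]$ and $(Z_0,Z_1,Z_2)=(0,U,1)$. Then $Y^*=5/4$ and $M_1^*=M_2^*=f(U)$ with $f(u)=\max(u,1)-5/4$. For even $K$ the orthonormal basis is

$$X=\mathbf M_1=\mathbf M_2=\sqrt2\,(\cos j\pi U,\ \sin j\pi U)_{1\le j\le K/2},\qquad \|X\|^2=K.$$

Here (4) does not prove convergence. Let $R$ be the Fourier remainder and $\phi=\sum_{K/2<j\le K}\sin j\pi U$. The sine coefficients of $f$ are $-1/(j\pi)$, so $|\mathbb E R\phi|\ge1/(4\pi)$. From $|\phi|\le\min\{K,1/\min(U,2-U)\}$ we get $\|\phi\|_{p/(p-1)}\le pK^{1/p}$. Hölder's inequality now gives

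$$\mathbb E|R|^p\ge(4\pi p)^{-p}K^{-1}\qquad\text{for every }p>1. \tag{15}$$

Since $\mathcal E_c$ forces $N>K$ and $c\le\sqrt2$, the right side of (4) cannot tend to zero.

We apply Theorem 3.1(b) with $p=r=1$. The periodic extension of $f$ has bounded variation. Convolution with the Jackson kernel therefore gives $\alpha^*$ for which $\xi=|f(U)-\langle\alpha^*,X\rangle|$ satisfies $\xi\le1$ and $\mathbb E\xi\le C/K$, and (8) holds. For unit $z$,

$$1=\mathbb E\langle z,X\rangle^2\le\sqrt K\,\mathbb E|\langle z,X\rangle|=2\sqrt K\,\mathbb E\langle z,X\rangle_+ .$$

So (12) holds with $B=\sqrt K$ and $\kappa=1/(2\sqrt K)$. As $K\to\infty$ with $N\ge CK^2\log^2K$, inequality (13) yields $\|\hat\alpha-\alpha^*\|=O_{\mathbb P}(K^{-1/2})$. Since $\|\xi\|_2^2\le C/K$, we conclude that

$$\Delta(\hat\alpha)\le\|f(U)-\langle\hat\alpha,X\rangle\|_2=O_{\mathbb P}(K^{-1/2}),$$

where the norms refer to a fresh path. By (15), no element of the span approximates $M^*$ to a better order.

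In this example the maximum converges at the same rate. A periodic function of bounded variation has a trigonometric majorant of degree $m$ whose mean exceeds its own by $O(1/m)$ [19]. Hence the optimal value of (2) is at most $Y^*+C/K$. By (9) and Lemma A.2, with probability tending to one,

$$\|\alpha^{K,N}-\alpha^*\|\le C\sqrt K\,\big(K^{-1}+|\boldsymbol\xi|_1\big)=O_{\mathbb P}(K^{-1/2}).$$

This proves the variance reduction that was observed numerically in [5].

## References

[1] A. Alfonsi, A. Kebaier, and J. Lelong. A pure dual approach for hedging Bermudan options. arXiv:2404.18761, 2024.

[2] S. Bahmani and J. Romberg. Solving equations of random convex functions via anchored regression. *Found. Comput. Math.*, 19:813–841, 2019.

[3] D. Belomestny. Solving optimal stopping problems via empirical dual optimization. *Ann. Appl. Probab.*, 23(5):1988–2019, 2013.

[4] D. Belomestny, C. Bender, and J. Schoenmakers. Solving optimal stopping problems via randomization and empirical dual optimization. *Math. Oper. Res.*, doi:10.1287/moor.2022.1306.

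[5] D. Belomestny, R. Hildebrand, and J. Schoenmakers. Optimal stopping via pathwise dual empirical maximisation. *Appl. Math. Optim.*, 79(3):715–741, 2019. Numbering refers to the version of August 1, 2017.

[6] D. Belomestny and J. Schoenmakers. From optimal martingales to randomized dual optimal stopping. arXiv:2102.01533, 2021.

[7] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.

[8] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[9] V. V. Desai, V. F. Farias, and C. C. Moallemi. Pathwise optimization for optimal stopping problems. *Manage. Sci.*, 58(12):2292–2308, 2012.

[10] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 16:643–660, 1971.

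[11] M. Haugh and L. Kogan. Pricing American options: A duality approach. *Oper. Res.*, 52:258–270, 2004.

[12] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[13] P. Krokhmal. Higher moment coherent risk measures. *Quant. Finance*, 7:373–387, 2007.

[14] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

[15] Yu. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 56:3491–3501, 2010.

[16] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2:21–41, 2000.

[17] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance*, 12(3):271–286, 2002.

[18] J. Schoenmakers, J. Zhang, and J. Huang. Optimal dual martingales, their analysis, and application to new algorithms for Bermudan products. *SIAM J. Financial Math.*, 4:86–116, 2013.

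[19] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.

[20] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630, 2021.

## A Two sampling lemmas

The first lemma combines the nearest-point argument of [12], which treats the case $k=1$, with random sampling in the manner of [8].

**Lemma A.1** *Assume (10), $N\ge24K/q$ and $1\le k\le Nq/12$. With probability at least $1-e^{-Nq/7}$, every unit vector $z$ satisfies $\langle z,X_n\rangle\ge c/2$ for at least $k$ indices $n$.*

*Proof.* Fix $\theta$ with $\|\theta\|=c$. By (10), every closed half-space containing $\theta$ contains $X$ with probability at least $q$. Let $\mathcal B_\theta$ be the event that some such half-space contains $X_n$ for fewer than $k$ indices.

Colour the indices red, blue or white, uniformly and independently of each other and of the sample. Let $\mathcal C$ be the event that

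- there are red points, and the point $w$ of their convex hull nearest to $\theta$ differs from $\theta$;
- no blue point lies in $\{x:\langle x-\theta,w-\theta\rangle\le0\}$.

Conditioning on the colours and the red points gives

$$\mathbb P(\mathcal C)\le\mathbb E(1-q)^{\#\text{blue}}=(1-q/3)^N.$$

Now fix a sample in $\mathcal B_\theta$, and let $J$ be the set of indices in the exceptional half-space. Then $|J|\le k-1$, and $Q=\operatorname{conv}\{X_n:n\notin J\}$ is nonempty and misses $\theta$. By Carathéodory's theorem, the point $w\in Q$ nearest to $\theta$ is a convex combination of at most $K+1$ points with indices outside $J$.

Suppose that these indices are red and that $J$ is white. Then $w$ is also the nearest point of the red hull. All blue points lie in $Q$, where $\langle x-\theta,w-\theta\rangle\ge\|w-\theta\|^2>0$, so $\mathcal C$ occurs. Such a colouring has probability at least $3^{-K-k}$. Hence

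$$\mathbb P(\mathcal B_\theta)\le3^{K+k}e^{-Nq/3}.$$

Take a $1$-net of the unit sphere with at most $3^K$ points $v$. Each unit $z$ satisfies $\langle z,v\rangle\ge1/2$ for some such $v$, and then $\{x:\langle z,x\rangle\ge c/2\}$ contains $cv$. The claim can therefore fail only on $\bigcup_v\mathcal B_{cv}$. Since $2K+k\le Nq/6$, this event has probability at most $3^{Nq/6}e^{-Nq/3}\le e^{-Nq/7}$. ∎

The second lemma applies, at dyadic levels, the Gaussian smoothing argument used for margin bounds in [14].

**Lemma A.2** *Assume (12) with $r\in[1,2]$, and let $N\ge Ch^2\log^2(2h)$. With probability at least $1-256h^2/N$,*

$$\big|(\langle z,X_n\rangle_+)_{n\le N}\big|_r\ge\kappa/512\qquad\text{for all }\|z\|=1.$$

*Proof.* Replacing $X$ by $X1_{\{\|X\|\le B\}}$ only decreases the left side, so we may assume $\|X\|\le B$. Note that $h\ge1$, and put

$$\ell=\log(128h^2),\qquad x=\frac N{128h^2},\qquad J=\lceil\log_2(4h)\rceil .$$

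For large $C$ the hypothesis gives $N\ge2048h^2J\ell$.

Fix $u>0$ and define

$$\Psi(\theta)=\frac N2\,\mathbb P(\langle\theta,X\rangle\ge u)-\#\{n:\langle\theta,X_n\rangle\ge u\}.$$

Since $1-e^{-1}\ge1/2$, we have $\mathbb Ee^{\Psi(\theta)}\le1$ for every $\theta$. Let $\mu_z$ be the Gaussian law with mean $z$ and covariance $u^2I/(8\ell B^2)$. By Markov's inequality, $\int e^\Psi d\mu_0\le e^x$ with probability at least $1-e^{-x}$. On this event the entropy inequality gives, for all unit $z$,

$$\int\Psi\,d\mu_z\le \mathrm{KL}(\mu_z\,\|\,\mu_0)+x=4\ell B^2u^{-2}+x .$$

For $\|w\|\le B$, Gaussian symmetry and the Gaussian tail bound yield

$$\tfrac12\,1_{\{\langle z,w\rangle\ge u\}}\le\mu_z\{\theta:\langle\theta,w\rangle\ge u\}\le1_{\{\langle z,w\rangle\ge u/2\}}+e^{-\ell}.$$

Consequently,

$$\tfrac14\,\mathbb P(\langle z,X\rangle\ge u)\le\frac{\#\{n:\langle z,X_n\rangle\ge u/2\}}N+e^{-\ell}+\frac{4\ell B^2u^{-2}+x}N. \tag{16}$$

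We use (16) at the levels $u_j=2^{-j}B$, $1\le j\le J$. The total failure probability is at most $Je^{-x}\le e^{-x/2}\le256h^2/N$. Since $\kappa/8<u_J\le\kappa/4$, every real $v\le B$ satisfies

$$v_+^r\le\frac{\kappa^r}4+4\sum_ju_j^r1_{\{v\ge u_j\}},\qquad \sum_ju_j^r1_{\{v\ge u_j/2\}}\le8v_+^r .$$

Also $\sum_ju_j^r\le h^2\kappa^r$ and $B^2u_j^{r-2}\le8h^2\kappa^r$. Multiply (16) by $u_j^r$, sum over $j$, and use (12). This gives

$$\frac3{64}\kappa^r\le\frac8N\sum_n\langle z,X_n\rangle_+^r+h^2\kappa^r\Big(e^{-\ell}+\frac{x+32J\ell}N\Big).$$

The last term is at most $\kappa^r/32$. Hence $N^{-1}\sum_n\langle z,X_n\rangle_+^r\ge\kappa^r/512$. ∎

## B Proof of Theorem 3.1

(a) Write $g=g_{1,N/k}$. On the event of Lemma A.1, Lemma 2.1 gives

$$\|\hat\alpha-\alpha^*\|\le4g(\boldsymbol\xi)/c .$$

If $\sigma=0$ we are done. Otherwise it suffices to prove that, for $x>(N/k)^{1/p}\sigma$,

$$\mathbb P\big(g(\boldsymbol\xi)>(2+2^{p-1})x\big)\le4N\sigma^p/(kx)^p. \tag{17}$$

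Indeed, (11) then follows with $A_p=4(8+2^{p+1})^p$.

We prove (17) by the truncation method of [10]. Put

$$a=N\sigma^p/x^p<k,\qquad \ell=\log(k^p/a)>0,\qquad\theta=\ell/(kx),\qquad \Sigma=\sum_n\xi_n1_{\{x<\xi_n\le kx\}}.$$

The probability that some $\xi_n$ exceeds $kx$ is at most $e^{-\ell}$. If none does, then $g(\boldsymbol\xi)\le x+\Sigma/k$.

The function $v\mapsto(e^{\theta v}-1)v^{-p}=v^{1-p}\int_0^\theta e^{wv}dw$ is log-convex, so its maximum on $[x,kx]$ is attained at an endpoint. Therefore

$$\log\mathbb Ee^{\theta\Sigma}\le N\,\mathbb E\big[(e^{\theta\xi}-1)1_{\{x<\xi\le kx\}}\big]\le\max\{a(e^{\ell/k}-1),\,1\}.$$

Moreover,

$$a(e^{\ell/k}-1)\le\frac\ell k\,a^{1-1/k}k^{p/k}\le\ell\,k^{(p-1)/k}\le2^{p-1}\ell .$$

Markov's inequality gives $\mathbb P(\Sigma>(1+2^{p-1})kx)\le e^{1-\ell}$. Since $e^{-\ell}=N\sigma^p/(kx)^p$ and $1+e<4$, inequality (17) follows.

(b) By optional sampling $\mathbb EX=0$. Chebyshev's inequality shows that $\|N^{-1}\sum_nX_n\|\le\kappa/1024$, except with probability $2^{20}h^2/N$. On the intersection of this event with that of Lemma A.2, Lemma 2.2 gives

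$$g_{r,2}\big((\langle z,X_n\rangle)_{n\le N}\big)\ge\kappa\|z\|/1024\qquad\text{for all }z.$$

Taking $y=0$ in (5) gives $g_{r,2}(\boldsymbol\xi)\le2|\boldsymbol\xi|_p$. By Lemma 2.1, $\|\hat\alpha-\alpha^*\|\le4096\,|\boldsymbol\xi|_p/\kappa$. Since $\mathbb E|\boldsymbol\xi|_p^p=\sigma^p$, Markov's inequality proves (13). ∎

## C Proof of Theorem 3.3

Let $S_0,\dots,S_K$ be independent symmetric signs and $S=(S_1,\dots,S_K)$. For unit $z$ we have $\mathbb E\langle z,S\rangle^4\le3$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P(\langle z,S\rangle\ge1/2)\ge3/32. \tag{18}$$

(a) Let $A$ be an independent event of probability $1/N$. Put $X=(S_1,0,\dots,0)$ on $A$ and $X=S$ otherwise. Let $\alpha^*=0$ and $R=bS_01_A$ with $b=N^{1/p}\sigma$. By (18) this problem lies in $\mathcal P(\frac12,\frac3{64},\sigma)$.

With probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$, exactly one path $n$ falls in $A$ and it has $R_n=b$. The objective of (2) at $\alpha=\frac b2X_n$ then equals $b/2$. Thus $b-\langle\alpha^{K,N},X_n\rangle\le b/2$. As $\|X_n\|=1$, we get $\|\alpha^{K,N}\|\ge b/2$.

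(b) Let $X=\zeta S$, where $\zeta$ is independent of $S$. It takes the value $2c$ with probability $11q$, a large value $H$ with probability $a=1/(2N)$, and zero otherwise. Then (10) follows from (18). Put $\varepsilon_0=q^{-1/p}\sigma/(23c)$ and

$$R=\varepsilon_0S_1\Big(-2c\,1_{\{\zeta=2c\}}+\frac{44qc^2}{aH}\,1_{\{\zeta=H\}}\Big).$$

This variable is centred and orthogonal to $X$. As $H\to\infty$, its $L^p$ norm tends to $2c\varepsilon_0(11q)^{1/p}<\sigma$. For large $H$, the two rewards $Z_1=\pm(\varepsilon_0\zeta S_1+R)$ therefore define problems in $\mathcal P(c,q,\sigma)$, with $\alpha^*=\pm(\varepsilon_0,0,\dots,0)$.

Both rewards vanish unless $\zeta=H$, so the two samples coincide with probability at least $1/2$. On that event any estimator has error at least $\varepsilon_0$ in one of the two problems. This proves the first inequality.

For the second, take $a=0$ and $R=0$, and draw $\alpha^*$ from $\mathcal N(0,v^2I)$, independently of the $X_n$. Suppose that fewer than $K$ of the $X_n$ are nonzero. Then some unit vector $z$ is orthogonal to all of them, and $\langle z,\alpha^*\rangle$ has law $\mathcal N(0,v^2)$ given the data. The conditional probability of $\|\tilde\alpha-\alpha^*\|\le\varepsilon$ is thus at most $\varepsilon/v$.

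Letting $v\to\infty$ shows that the supremum is at least $\mathbb P(\mathrm{Bin}(N,11q)<K)$. By Markov's inequality this is at least $1-11Nq/K$. It is also at least $(1-11q)^N\ge e^{-22Nq}$. ∎

## D Proof of Theorem 3.4

The main step is to construct one correction of the coefficients that cancels the large residuals at all exercise dates simultaneously. The iteration is a one-sided version, for martingale paths, of the construction of Kashin representations in [15]. The decoupling step is as in [7].

**Lemma D.1** *Under the assumptions of Theorem 3.4, the following holds with probability at least $1-N\mathbb P(D<d)-e^{-\nu}$. For every $x\in[0,\infty)^N$ there is $\beta\in\mathbb R^K$ such that*

$$\langle\beta,\mathbf M_t^{(n)}\rangle\ge x_n-\omega(x)\quad\text{for all }n\text{ and all }t\ge1,\qquad \omega(x)=2\Big(\frac1s\sum_{i\le s}x_{[i]}^2\Big)^{1/2}.$$

*Proof.* Define the seminorms $\|v\|_{(n)}=\max_t|\langle v,\mathbf M_t^{(n)}\rangle|$. Let $P_n$ be the point of $\operatorname{conv}\{\mathbf M_1^{(n)},\dots,\mathbf M_T^{(n)}\}$ nearest to the origin. Put $V_n=P_n/\|P_n\|^2$ if $\|P_n\|\ge d$, and $V_n=0$ otherwise. Except with probability $N\mathbb P(D<d)$, all $\|P_n\|$ are at least $d$, and then

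$$\langle V_n,\mathbf M_t^{(n)}\rangle\ge1\quad(t\ge1),\qquad\|V_n\|\le\frac1d,\qquad|\langle V_n,v\rangle|\le\frac{\|v\|_{(n)}}{d^2}. \tag{19}$$

*Step 1: disjoint sets of paths.* We claim that, with probability at least $1-e^{-\nu}$, all disjoint index sets $I,J$ of size at most $s$ satisfy

$$\Big(\sum_{m\in J}\|v\|_{(m)}^2\Big)^{1/2}\le\frac d{10}\|v\|\qquad\text{for all }v\in\operatorname{span}\{V_n:n\in I\}. \tag{20}$$

For a fixed unit vector $v$, assumption (14) and Doob's maximal inequality give $\mathbb P(\|v\|_{(m)}>u)\le2e^{-u^2/(2L^2)}$. Hence $\mathbb E\exp(\|v\|_{(m)}^2/(4L^2))\le3$, and by independence

$$\mathbb P\Big(\sum_{m\in J}\|v\|_{(m)}^2>\frac{d^2}{400}\Big)\le3^se^{-d^2/(1600L^2)}=3^se^{-25\nu/4}.$$

Condition on the paths in $I$, and apply this bound to a $\frac12$-net of the unit sphere of the span, with at most $5^s$ points. The supremum of a seminorm on the sphere is at most twice its maximum on the net. There are at most $(eN/s)^{2s}$ pairs $(I,J)$. So (20) fails with probability at most

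$$15^s(eN/s)^{2s}e^{-25\nu/4}\le e^{5\nu-25\nu/4}\le e^{-\nu}.$$

From now on we assume (19) and (20).

*Step 2: decoupling.* Let $\Theta$ be the least constant such that

$$\Big(\sum_{m\in J}\Big\|\sum_{n\ne m}w_nV_n\Big\|_{(m)}^2\Big)^{1/2}\le\Theta\|w\| \tag{21}$$

for all $|J|\le s$ and all $w\in\mathbb R^N$ with at most $s$ nonzero coordinates. It is finite. For such $w$, (19) and the Cauchy–Schwarz inequality give

$$\Big\|\sum_nw_nV_n\Big\|^2=\sum_mw_m^2\|V_m\|^2+\sum_mw_m\Big\langle V_m,\sum_{n\ne m}w_nV_n\Big\rangle\le\frac{1+\Theta}{d^2}\|w\|^2. \tag{22}$$

If $A$ is a uniformly random subset of $\{1,\dots,N\}$, then

$$\sum_{n\ne m}w_nV_n=4\,\mathbb E_A\Big[1_{\{m\notin A\}}\sum_{n\in A}w_nV_n\Big].$$

Insert this in the left side of (21) and use Jensen's inequality. Then apply (20) to the disjoint sets $A\cap\operatorname{supp}w$ and $J\setminus A$, and (22) to the restriction of $w$ to $A$. We obtain $\Theta\le\frac25\sqrt{1+\Theta}$, and hence $\Theta\le1/2$.

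*Step 3: iteration.* Start with $x^0=x$. Given $x^j\ge0$, let $w^j$ keep its $s$ largest coordinates and set the others to zero. Define

$$\beta^j=\sum_nw_n^jV_n,\qquad x_m^{j+1}=\Big\|\sum_{n\ne m}w_n^jV_n\Big\|_{(m)}.$$

By (21), $\|w^{j+1}\|\le\|w^j\|/2$. Thus $x^j\to0$, and $\beta=\sum_j\beta^j$ converges by (22). Every discarded coordinate of $x^j$ is at most $\|w^j\|/\sqrt s$. So for $t\ge1$, (19) gives

$$\langle\beta^j,\mathbf M_t^{(m)}\rangle\ge w_m^j-x_m^{j+1}\ge x_m^j-x_m^{j+1}-\|w^j\|/\sqrt s .$$

Summing over $j$ proves the lemma, since $\sum_j\|w^j\|/\sqrt s\le2\|w^0\|/\sqrt s=\omega(x)$. ∎

To prove Theorem 3.4, apply the lemma to $x=\boldsymbol\xi$ and write $\omega=\omega(\boldsymbol\xi)$. By (8) and $Z_0\le Y^*$, we have $\mathcal Z^{(n)}(\alpha^*+\beta)\le Y^*+\omega$ for all $n$. The same bound then holds at the minimiser $\alpha^{K,N}$.

Put $\delta=\alpha^*-\alpha^{K,N}$. Inequality (9) gives $\langle\delta,X_n\rangle\le\omega+\xi_n$. Together with the lemma this yields

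$$\langle\delta-\beta,X_n\rangle\le2\omega,\qquad\langle-\beta,X_n\rangle\le\omega$$

on every path with $t_*\ge1$. On the other paths $X_n=0$, and both inequalities are trivial. On $\mathcal E_c$ we conclude that

$$c\|\delta\|\le c\|\delta-\beta\|+c\|\beta\|\le3\omega .$$

Finally, $(\omega/2)^p\le s^{-\min(1,p/2)}\sum_n\xi_n^p$. This follows from Jensen's inequality if $p\ge2$, and from the subadditivity of $v\mapsto v^{p/2}$ if $p\le2$. Markov's inequality completes the proof. ∎

## E Proof of Theorem 3.5

Put $\Lambda=\log(N/K)$. Taking $C_0$ large makes $\Lambda$, $K$ and $K/\Lambda$ as large as needed throughout the stated range.

*Upper bound.* The Gaussian exponential martingale gives (14). It also gives, for every $\mathcal F_1$-measurable unit vector $v$,

$$\mathbb P\Big(\min_{t\ge1}\langle v,\mathbf M_t-\mathbf M_1\rangle\le-x\ \Big|\ \mathcal F_1\Big)\le e^{-x^2/(2L^2)}. \tag{23}$$

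Let $d=\gamma\sqrt K/4$. The Chernoff bound for $\chi_K^2$ shows that $\mathbb P(\|\mathbf M_1\|<2d)\le e^{-K/4}$. We have $D\ge\min_{t\ge1}\langle v,\mathbf M_t\rangle$ for $v=\mathbf M_1/\|\mathbf M_1\|$, so (23) yields

$$\mathbb P(D<d)\le e^{-K/4}+e^{-\gamma^2K/(32L^2)}.$$

The number $\nu$ is a fixed multiple of $K$. Let $s=\lfloor K/(C_1\Lambda)\rfloor$. For a suitable $C_1=C_1(\gamma,L)\ge1$,

$$s\log(eN/s)\le K(2+\log C_1)/C_1\le\nu,$$

and $s\ge64$ once $C_0$ is large.

Next let $c=\gamma\sqrt\Lambda/2$, which we may assume to be at least $2L$. Let $G$ be standard normal. By (23) with $x=2L$, every unit $z$ satisfies

$$\mathbb P(\langle z,X\rangle\ge c)\ge\tfrac12\,\mathbb P(\langle z,\mathbf M_1\rangle\ge2c)\ge\tfrac12\,\mathbb P(G\ge\sqrt\Lambda)\ge24e^{-\Lambda}=24K/N .$$

Lemma A.1 with $k=1$ gives $\mathbb P(\mathcal E_{c/2})\ge1-e^{-3K}$. Apply Theorem 3.4 on $\mathcal E_{c/2}$ with

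$$\varepsilon=\frac{12u\sigma}c\Big(\frac N{s^{\min(1,p/2)}}\Big)^{1/p}\le C_0u\psi\sigma ,$$

or with $\varepsilon\downarrow0$ if $\sigma=0$. For large $C_0$ the exceptional probabilities sum to at most $e^{-K/C_0}$. This proves the upper bound.

*Lower bound.* Let $T=1$, $X\sim\mathcal N(0,I)$ and $\alpha^*=0$, and keep $s$ as above. Put $m=\lfloor s/64\rfloor$ if $p\ge2$, and $m=1$ if $p<2$. Let $Z_0=-1$, and let $Z_1=R$ be independent of $X$. It takes each of the values $\pm b$ with probability $m/N$ and is zero otherwise, where $b=\sigma(N/(2m))^{1/p}$. Then $\|R\|_p=\sigma$.

Let $J=\{n:R_n=b\}$. Its size is binomial with integer mean $m$, which is therefore a median. Together with Markov's inequality this gives $\mathbb P(m\le|J|\le4m)\ge1/4$.

On this event and that of Lemma D.1, apply the lemma to $x=b1_J$. Since $|J|\le s/16$, we have $\omega(x)\le b/2$, so the optimal value of (2) is at most $b/2$. Consequently

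$$\langle\alpha^{K,N},X_n\rangle\ge b/2\qquad\text{for all }n\in J.$$

Given $J$, the vector $\sum_{n\in J}X_n$ is Gaussian with covariance $|J|I$. Its norm is at most $2\sqrt{|J|K}$, except with probability $e^{-K/2}$. Summing the last display over $J$ gives

$$\|\alpha^{K,N}\|\ge\frac b4\sqrt{\frac mK}=\frac\sigma4\Big(\frac N{2m}\Big)^{1/p}\sqrt{\frac mK}\ge\frac{\psi\sigma}{C_0}.$$

For large $C_0$, the failure probability of Lemma D.1 and $e^{-K/2}$ sum to at most $1/20$. The lower bound therefore holds with probability at least $1/5$. ∎
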